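# Polylogarithmically Many Domains Suffice for Nonlinear Invariance: A Rate-Distortion Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation can be made invariant by penalizing the information that a second view of the same instance does not explain. Training uses only a few domains, however, and an expressive encoder may satisfy the penalty on these domains by accident. In this paper, we bound this effect for all encoders at once. We prove that if the whole population of domains detects a constant fraction of the spurious information in every representation, then so do polylog(d/ε) random domains, up to an additive error ε. Here d is the spurious entropy of the input. Consequently, the Twins rate-distortion objective, with a fixed trade-off parameter, solves domain generalization for unrestricted nonlinear encoders, with a dimension-free sensitivity to mismatched pairs. Logarithmically many domains are necessary for our inequality. The proof rests on a non-Shannon information inequality, and we show that Shannon-type arguments incur a loss of exactly exp(Θ(√log(d/ε))). Lastly, we establish a tight square-root law that holds without domain diversity.

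## 1 Introduction

Neural networks readily predict from backgrounds, colors and textures whose relation to the label changes at deployment. Domain generalization tries to remove such spurious features by comparing several training domains. Since new domains are expensive, a central question is how many are needed.

The sharpest answers concern linear models. Invariant risk minimization (IRM) (Arjovsky et al., 2019) can require as many domains as there are spurious dimensions (Rosenfeld et al., 2021). Feature matching needs logarithmically many in a Gaussian model (Chen et al., 2022). Ahuja et al. (2021) combine invariance with the information bottleneck. Building on their work, *A Rate-Distortion Approach to Domain Generalization* (henceforth RDDG) proposes the Twins penalty, which rewards information shared by an instance and its counterpart in another domain. RDDG proves a guarantee for linear encoders in a linear structural equation model, but applies the penalty to deep networks.

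In this paper, we analyze Twins with no restriction on the encoder, when each domain may expose only part of the spurious information. There are doubly exponentially many encoders in the input dimension, so a union bound is useless. Matrix concentration requires a number of domains linear in the dimension, and converting its conclusion from variance to entropy loses another dimension factor. We reduce the first cost to a polylogarithm and remove the second. Our contributions are the following:

- We prove that polylogarithmically many random domains certify the invariance of every encoder, with a dimension-free constant. This yields a worst-case risk guarantee for nonlinear Twins, and a sparsification theorem for entropy factorization.
- We determine the optimal loss for encoder classes that are only closed under concatenation. It is unbounded, which explains why the first result needs a non-Shannon inequality.
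- We prove a tight square-root law for populations with no diversity.

## 2 PRELIMINARY ON DOMAIN GENERALIZATION

An instance $X$ takes values in a finite set $\mathcal X$. Its domain-free content is $C=c(X)$, for an unknown map $c$. A domain $e$ is a joint law $\mathbb P^e$ of the instance $X$, a label $Y$ and a *twin* $T$, all with finite range. The twin may be the latent instance, a view from another domain, or an imperfect match.

Training domains $e_1,\dots,e_m$ are drawn independently from a population $\Pi$, taken to be countably supported to avoid measurability issues. As in RDDG and Chen et al. (2022), the law of each training domain is known. The risk $R^e$ is defined by a loss with values in $[0,1]$, and $R^\star$ is the Bayes risk of predicting $Y$ from $C$. Information is measured in nats.

**Assumption 1** (Common content and overlap). *The law of $(C,Y)$ is the same in all domains. There is a finite measure $\sigma$ with $\mathbb P^e_X\le\sigma$ for every $e$ in the support of $\Pi$.*

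Some overlap is unavoidable, since an unrestricted encoder is arbitrary on unseen inputs. The twins need no overlap. In particular, if one reference domain is paired with views from other domains, $\sigma$ is simply the reference law.

**Problem 2.1** (Domain generalization). *Fix $\Lambda\ge1$. Let $\mathcal E_{\rm all}$ contain all domains with the common law of $(C,Y)$ and with $\mathbb P^e_X\le\Lambda\sigma$. Using the training domains, solve*
$$\min_f\ \sup_{e\in\mathcal E_{\rm all}}R^e(f).\tag{DG}$$

The value of (DG) is $R^\star$, because $\mathcal E_{\rm all}$ contains a domain in which $Y\perp X\mid C$. In the other domains, spurious features may be arbitrarily informative about the label.

## 3 METHOD

### 3.1 Spurious Rate & Twin Distortion

An *encoder* $\Phi$ is any Markov kernel from $\mathcal X$ to a Euclidean space. Its output $Z$ is independent of everything else given $X$. For a classifier $w$, the Twins-ERM program of RDDG is
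$$\min_{w,\Phi}\ \frac1m\sum_{i=1}^m\Big[I_{e_i}(Z;X\mid T)-\lambda I_{e_i}(Z;X)\Big]\quad\text{s.t.}\quad\frac1m\sum_{i=1}^mR^{e_i}(w\circ\Phi)\le R_0.\tag{1}$$
For deterministic encoders the bracket is $H(Z|T)-\lambda H(Z)$. Adding uniform noise to the output gives the smoothed entropies of RDDG.

Write $I_\sigma$ and $H_\sigma$ for information quantities under $\sigma/\sigma(\mathcal X)$, multiplied by $\sigma(\mathcal X)$. We define the *spurious rate* and the *distortion*
$$h(\Phi)=I_\sigma(Z;X\mid C),\qquad D_e(\Phi)=I_e(Z;X\mid T,C).$$
Let $\bar D=\mathbb E_{e\sim\Pi}D_e$ and $\hat D_m=\frac1m\sum_iD_{e_i}$. The first term of (1) is an observable upper bound on $\hat D_m$. All these quantities are at most
$$d:=H_\sigma(X\mid C),$$
which plays the role of the spurious dimension.

### 3.2 Theoretical Guarantee

We assume that the population as a whole detects spurious information.

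**Assumption 2** (Diversity). *There is $\kappa\in(0,1]$ such that $\bar D(\Phi)\ge\kappa\,h(\Phi)$ for every encoder $\Phi$.*

This is a strong data processing inequality. It holds, under arbitrary injective mixing, when a random domain perturbs each of many independent style factors with probability $\kappa$ (Section 4.1).

**Theorem 3.1.** *For every $\kappa\in(0,1]$ there is a constant $K=K(\kappa)\ge1$ with the following property. Under Assumptions 1 and 2, if $\varepsilon>0$ and $m\ge K\log_2^K(2+d/\varepsilon)$, then*
$$\mathbb E\,\sup_\Phi\big[h(\Phi)-K\hat D_m(\Phi)\big]\le\varepsilon,\tag{2}$$
*where the supremum is over all encoders.*

Diversity is necessary: if (2) is attainable for every $\varepsilon$, then Assumption 2 holds with constant $1/K$. Thus, whenever infinitely many domains certify invariance with a constant factor, polylogarithmically many do.

*Sketch of Proof.* Suppose that a learner finds encoders with large spurious rate and small training distortion. We run it on many overlapping training sets and concatenate the outputs. The total rate is at most $d$, so the outputs must eventually become redundant.

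We turn this redundancy into a new encoder, built only from runs that never saw a particular domain. Diversity applies to this encoder and that domain. It follows that redundancy in rate must be accompanied by proportional redundancy in distortion, unless it is much larger at the next few scales. Indexing the runs by $\mathbb F_2^s$ makes the scales consistent, and the resulting inequalities can be summed. In this way a polylogarithmic batch of domains halves the supremum in (2). Appendix A contains the full proof. □

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold, and $H_e(C|T)\le\eta$ on the support of $\Pi$. Let $\lambda=1/(2K)$, $R_0\ge R^\star$ and $m\ge K\log_2^K(2+d/(\varepsilon\delta))$. With probability at least $1-\delta$, every feasible $(w,\Phi)$ within $\zeta$ of the optimum of (1) satisfies*
$$h(\Phi)+\frac1m\sum_iH_{e_i}(C\mid Z)\le\xi,\qquad\sup_{e\in\mathcal E_{\rm all}}R^e(w\circ\Phi)\le R_0+\sqrt{2\Lambda\xi},$$
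*where $\xi=2\varepsilon+2K(\eta+\zeta)$.*

The representation therefore keeps the content and discards the rest. Mismatch $\eta$ and optimization error $\zeta$ are amplified by a factor independent of $d$. If $\eta=\zeta=0$ and $R_0=R^\star$, Twins-ERM solves (DG) to accuracy $\gamma$ from $\mathrm{polylog}(d\Lambda/(\gamma\delta))$ domains.

Theorem 3.1 also has a form with no additive error. Let $\mathrm{Ent}\,f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$.

**Corollary 3.3** (Sparsification of entropy factorization). *Let $X\sim\mu$ with $\mu_*=\min_x\mu(x)>0$. Let $T_e$ be the output of a channel $e\sim\Pi$ on input $X$, and put $\mathcal D_e(f)=\mathbb E\,\mathrm{Ent}(f(X)\mid T_e)$. Suppose that $\mathbb E_e\mathcal D_e(f)\ge\kappa\,\mathrm{Ent}f$ for all $f\ge0$. There is $K'=K'(\kappa)$ such that, for $m\ge K'\log_2^{K'}(2/(\delta\mu_*))$, with probability at least $1-\delta$,*
$$\mathrm{Ent}f\le\frac{8K}m\sum_{i=1}^m\mathcal D_{e_i}(f)\qquad\text{for all }f\ge0.$$

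### 3.3 Weaker Forms of Diversity

The concatenation $\Phi\vee\Psi$ runs two encoders with independent randomness. Let $\mathcal F$ be a class that contains a constant encoder and is closed under concatenation, and let $d_{\mathcal F}=\sup_{\mathcal F}h$. Suppose that diversity is known only on $\mathcal F$.

**Theorem 3.4.** *Let $b,k\ge2$ be integers and $\varepsilon_k=d_{\mathcal F}\,b^{-k(k-1)/2}$.*

*(a) If Assumption 1 holds, $\bar D\ge h/b$ on $\mathcal F$, and $m\ge2b^k$, then*
$$\mathbb E\sup_{\mathcal F}\big[h-kb^{k+1}\hat D_m\big]\le\varepsilon_k.$$

*(b) For every $m$ there are a population satisfying Assumption 1 and such a class, with $d_{\mathcal F}>0$ and $\bar D\ge h/b$ on $\mathcal F$, for which every training set has*
$$\sup_{\mathcal F}\Big[h-\frac{b^{k-1}}{2k+2}\hat D_m\Big]\ge\frac{\varepsilon_k}2.$$

For fixed $b$, the best factor in this setting is therefore
$$\exp\Big((1+o(1))\sqrt{2\log b\,\log(d_{\mathcal F}/\varepsilon)}\Big).$$
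In particular, no argument that only concatenates encoders and applies Shannon's inequalities can prove Theorem 3.1.

Without any diversity, the training distortion still controls the population distortion.

**Theorem 3.5.** *Under Assumption 1, any encoder $\hat\Phi$ chosen from the training domains satisfies*
$$\mathbb E\bar D(\hat\Phi)\le2\sqrt{d\;\mathbb E\hat D_m(\hat\Phi)}+\frac d{m+1}.$$
*Each term is necessary up to a factor of 4.*

## 4 EXAMPLES

In these examples $\sigma$ is the common law of $X$.

### 4.1 Perturbed Style Factors

Let $X=g(C,S_1,\dots,S_n)$, where $g$ is injective and the $S_j$ are independent given $C$. Domain $e$ generates its twin from $C$ and the factors outside a set $J_e$. Each index belongs to $J_e$ with probability $\kappa$. Data processing, the chain rule and independence give
$$D_e(\Phi)\ge I(Z;S_{J_e}\mid S_{J_e^c},C)\ge\sum_{j\in J_e}I(Z;S_j\mid S_{<j},C).$$
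Averaging over $e$ yields Assumption 2.

The encoder that outputs the factors untouched by all training domains has $\hat D_m=0$ when the twins reveal those factors. Its expected spurious rate is $(1-\kappa)^md$. For $\kappa<1$, inequality (2) thus requires $m\ge\log(d/\varepsilon)/\log\frac1{1-\kappa}$, whatever the value of $K$.

### 4.2 Aligned Parities

Let $c$ be constant and $\Pi$ uniform on $[n]$, with $n>m$. A *$q$-gadget* consists of independent uniform symbols $x_{a,j}$ of a finite field, indexed by $a\in\mathbb Z_q^n$ and $j\in\mathbb Z_q$. We measure information in symbols. The twin of domain $e$ reveals everything except the symbols $x_{a,a_e}$.

For an $m$-set $S\subset[n]$, partition $\mathbb Z_q^n$ into the lines $\{a+t\mathbf 1_{[n]\setminus S}:t\in\mathbb Z_q\}$. The encoder $\Phi_S$ outputs $\sum_{a\in\text{line}}x_{a,j}$ for every line and every $j$. These $q^n$ sums have disjoint supports.

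If $e\in S$, then $a_e$ is constant on each line, and only one sum per line contains hidden symbols. If $e\notin S$, every sum contains a hidden symbol. Hence
$$d=q^{n+1},\qquad h(\Phi_S)=q^n,\qquad D_e(\Phi_S)=\begin{cases}q^{n-1},&e\in S,\\q^n,&e\notin S.\end{cases}\tag{3}$$

## 5 RELATED WORK

### 5.1 Relation to Environment Complexity

Chen et al. (2022) obtain logarithmic environment complexity by shrinking a spurious subspace with fresh batches of domains. Our halving scheme is similar in outline. Constantly many domains can suffice in linear Gaussian models (Chen et al., 2022; Wang et al., 2022). These results need no twins, but rely on linear structure. Dwork et al. (2025) characterize domain complexity for uniformly small risk through a shattering dimension of the hypothesis class. Our bounds concern invariance and contain no class-dependent term.

### 5.2 Relation to Learning from Paired Views

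The first term of (1) is the superfluous information of Federici et al. (2020). Von Kügelgen et al. (2021) prove nonlinear identifiability of content from the full augmentation distribution, and Section 4.1 is a discrete relative of their model. Bai et al. (2025) treat finitely many noisy pairs for linear predictors on fixed features. For exactly zero distortion, the problem reduces to the common part of Gács and Körner (1973), and is elementary. The difficulty in (2) is that approximately shared information need not be contained in a common variable.

### 5.3 Relation to Information Inequalities

Corollary 3.3 is an entropy counterpart of spectral subsampling (Alon & Roichman, 1994; Ahlswede & Winter, 2002). It applies, for example, to block factorization of entropy (Caputo & Parisi, 2021).

Our proof borrows the copy construction of Zhang and Yeung (1998), in the form underlying the inequality of Makarychev et al. (2002). It also uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma C.1 is in the spirit of the sampling lemma of Gärtner and Welzl (2001). The indexing in Section 4.2 adapts interference alignment in storage codes (Ye & Barg, 2017).

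## 6 CONCLUSION

In this work, we showed that polylogarithmically many diverse domains enforce invariance for all encoders, robustly to imperfect twins. The result is information-theoretic: it does not address computation or finite samples within a domain. The constant $K(\kappa)$ from our proof is very large, so the explicit bound of Theorem 3.4(a) is better at moderate $d$. We leave open whether $O(\kappa^{-1}\log(d/\varepsilon))$ domains and a factor $O(1/\kappa)$ suffice.

## A PROOF OF THEOREM 3.1

Inside information quantities, we identify an encoder with its output. In this appendix all of them are conditioned on $C$, and $I$ without a subscript means $I_\sigma$. We write
$$h(\Phi|\Psi)=h(\Phi\vee\Psi)-h(\Psi)=I(\Phi;X\mid\Psi).$$

**Lemma A.1.** *For $e$ in the support of $\Pi$, the functions $h$ and $D_e$ are monotone and submodular under concatenation. Moreover,*
$$I_e(\Phi;X\mid\Psi,T)\le I_e(\Phi;X\mid\Psi)\le h(\Phi|\Psi),\qquad D_e(\Phi)\le D_e(\Psi)+h(\Phi|\Psi).$$

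*Proof.* If $Z\perp V\mid X$, then $I(Z;X|V)=I(Z;X)-I(Z;V)$, which is nonnegative and decreases as $V$ is enlarged. This holds under every input law. It proves monotonicity, submodularity and the first inequality. Next,
$$I_e(\Phi;X\mid\Psi)=\min_Q\sum_x\mathbb P^e(x)\,\mathbb E\big[\mathrm{KL}\big(\Phi(\cdot|x)\,\|\,Q(\cdot|\Psi,c(x))\big)\,\big|\,X=x\big].$$
Inserting the minimizer for $\sigma$ and using $\mathbb P^e_X\le\sigma$ gives the second inequality. The last follows from $D_e(\Phi)\le D_e(\Phi\vee\Psi)$ and the chain rule. □

**Lemma A.2** (Copy inequality). *Given encoders $U,A,A'$, there are an encoder $W$ and a number $\nu\ge0$ with $h(W)=I(U;A,A')-\nu$ such that, for every $e$ in the support of $\Pi$ and all encoders $B,B'$,*
$$D_e(W)\le\Gamma(B)+\Gamma(B')+I_e(B;B'\mid T)-2\nu.$$
*Here $\Gamma(B)=I(U;A|A')+I(U;A'|A)+I(A;A'|B)$.*

*Proof.* On input $x$, the encoder $W$ runs $A$ and $A'$. It then samples from the $\sigma$-conditional law of $U$ given these outputs and $c(x)$. Thus $(W,A,A',C)$ has the law of $(U,A,A',C)$, and $W\perp(X,B)\mid(A,A',C)$.

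Put $\nu=I(W;A,A'\mid X)$. Expanding $I(W;X,A,A')$ in two ways gives $h(W)+\nu=I(U;A,A')$. Since $B\perp(W,A,A')\mid X$, the same expansion conditioned on $B$ gives
$$\begin{aligned}h(W|B)+\nu&=I(W;A|B)+I(W;A'|A,B)\\&\le I(A;A'|B)+I(W;A|A',B)+I(W;A'|A,B)\le\Gamma(B).\end{aligned}$$
The last step uses $I(W;A|A',B)\le I(W;A,B|A')=I(U;A|A')$ and its symmetric counterpart.

Finally, in domain $e$,
$$\begin{aligned}D_e(W)&=I_e(W;B|T)+I_e(W;X|B,T)\\&\le I_e(B;B'|T)+I_e(W;X|B',T)+I_e(W;X|B,T).\end{aligned}$$
By Lemma A.1, the last two terms sum to at most $h(W|B')+h(W|B)$. □

**Parameters.** Let $p$ be the least positive integer with $28p\,e^{-\kappa p/4}\le1$. Set $r=3p$, $M=2^r$ and $L=r^2M$. Note that $r=O(\kappa^{-1}\log(2/\kappa))$.

**Overlapping training sets.** Fix $s\ge r$ and $m\ge1$. A *pattern* is a subset of $\mathbb F_2^s$ that is a union of cosets of some subspace of codimension $r$. The empty union is allowed. Affine bijections permute the patterns, so every point lies in the same number $m_0$ of them, and $m_0\le2^{M+rs}$.

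Draw independently from $\Pi$ the base domains $e_1,\dots,e_m$ and one domain $e_P$ for each pattern $P$. Let $\mathcal A$ be any map from multisets of $m+m_0$ domains to encoders. For $v\in\mathbb F_2^s$ and $S\subseteq\mathbb F_2^s$, define
$$\Phi_v=\mathcal A\big(e_1,\dots,e_m,(e_P)_{P\ni v}\big),\qquad\Phi_S=\bigvee_{v\in S}\Phi_v,$$
$$F(S)=\mathbb E\,h(\Phi_S),\qquad G(S)=\mathbb E\,D_{e_1}(\Phi_S)=\mathbb E\,\hat D_m(\Phi_S).$$
Both set functions are monotone, submodular and affine invariant, and vanish on the empty set. If $S\subseteq P$, swapping $e_1$ and $e_P$ leaves $\Phi_S$ unchanged. Therefore
$$\mathbb E\,D_{e_P}(\Phi_S)=G(S)\qquad\text{for }S\subseteq P.\tag{4}$$

Let $f_t=2^{-t}F(S)$ and $g_t=2^{-t}G(S)$, where $S$ is any affine subspace of dimension $t$. By subadditivity, both sequences are nonincreasing.

**Lemma A.3.** *For $0\le t\le s-r$,*
$$f_t-f_{t+1}\le\frac1{4r}(f_t-f_{t+r})+\frac{pM}{16}(g_t-g_{t+r}).$$

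*Proof.* Write $\phi=f_t-f_{t+r}$ and $\psi=g_t-g_{t+r}$. Fix subspaces $Q\subset Q'$ of dimensions $t$ and $t+r$. List the $M$ cosets of $Q$ in $Q'$ in uniformly random order, independently of the domains. Every union of these cosets equals $P\cap Q'$ for some pattern $P$, obtained by adding to it a linear complement of $Q'$.

Let $2^ta(n)$ and $2^tb(n)$ be the expected values of $F$ and $G$ on the union of the first $n$ cosets. Both $a$ and $b$ are concave. Hence
$$\Delta(n)=a(1)+a(n)-a(n+1)$$
is nonnegative and nondecreasing. Two cosets form an affine subspace, so $\Delta(1)=2(f_t-f_{t+1})$. Also $\sum_{n=0}^{M-1}\Delta(n)=Ma(1)-a(M)=M\phi$, which gives
$$\Delta(n)\le2\phi\qquad\text{for }n\le M/2.\tag{5}$$

Fix $n\in\{1,2,4,\dots,2^{p-1}\}$, so that $8n$ divides $M$. Over the $M/(8n)$ values $N=0,2n,\dots,M/4-2n$, the increments $\Delta(N+2n)-\Delta(N)$ sum to at most $2\phi$. Choose $N$ with increment at most $16n\phi/M$.

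Take consecutive groups of $1,n,n,N,N$ cosets from the list. Let $U,A,A',B,B'$ be the corresponding concatenated encoders. After division by $2^t$, we have:

- $\mathbb E\,I(U;A,A')$ equals $\Delta(2n)$.
- $\mathbb E\,I(U;A|A')$ and $\mathbb E\,I(U;A'|A)$ equal $\Delta(2n)-\Delta(n)$.
- $\mathbb E\,I(A;A'|B)$ and $\mathbb E\,I(A;A'|B')$ equal
$$2a(N+n)-a(N)-a(N+2n)=\sum_{i=0}^{n-1}\big[\Delta(N+n+i)-\Delta(N+i)\big]\le\frac{16n^2\phi}M.$$

Given the order, choose a pattern $P$ that contains the indices of $B,B'$ and avoids those of $U,A,A'$. By (4) and the concavity of $b$,
$$2^{-t}\,\mathbb E\,I_{e_P}(B;B'|T)=2b(N)-b(2N)\le2N\Big(b(1)-\frac{b(M)}M\Big)\le\frac{M\psi}2.$$

Given the order, the encoder $W$ of Lemma A.2 is independent of $e_P$, since $U,A,A'$ do not use that domain. Assumption 2 gives $\kappa\,\mathbb Eh(W)\le\mathbb ED_{e_P}(W)$. We apply Lemma A.2 and drop $\nu$, which is allowed because $\kappa\le2$:
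$$\kappa\Delta(2n)\le4\big(\Delta(2n)-\Delta(n)\big)+\frac{32n^2\phi}M+\frac{M\psi}2.$$
Equivalently, $\Delta(n)\le(1-\kappa/4)\Delta(2n)+8n^2\phi/M+M\psi/8$. Iterating over the $p$ values of $n$ and using (5),
$$f_t-f_{t+1}=\tfrac12\Delta(1)\le\Big(e^{-\kappa p/4}+\tfrac43\,2^{-p}\Big)\phi+\frac{pM}{16}\psi.$$
The coefficient of $\phi$ is at most $\frac73e^{-\kappa p/4}\le\frac1{12p}=\frac1{4r}$. □

**Lemma A.4.** *Let $V_m(\alpha)=\mathbb E\sup_\Phi[\alpha h(\Phi)-L\hat D_m(\Phi)]$ and $\theta=4\cdot2^{-s/r}$. For $0\le\alpha\le1$,*
$$V_{m+m_0}(\alpha-\theta)\le\tfrac12V_m(\alpha).$$

*Proof.* Put $\rho=2^{-1/r}$ and
$$\Sigma_f=\sum_{t=0}^{s-1}\rho^t(f_t-f_{t+1}),\qquad\Sigma_g=\sum_{t=0}^{s-1}\rho^t(g_t-g_{t+1}).$$
Since $\rho^{-r}=2$, we have $\sum_{t\le s-r}\rho^t(f_t-f_{t+r})\le2r\Sigma_f$, and likewise for $g$. The terms of $\Sigma_f$ with $t>s-r$ total at most $2\rho^sf_0$. Lemma A.3 therefore gives
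$$\Sigma_f\le\tfrac12\Sigma_f+\tfrac{rpM}8\Sigma_g+2\rho^sf_0,$$
and so $\Sigma_f-L\Sigma_g\le\theta f_0$.

The left side is the expectation of $f_0-f_\tau-L(g_0-g_\tau)$, for a random $\tau\in\{1,\dots,s\}$ with $\Pr(\tau>t)=\rho^t$ for $t<s$. Hence some $\tau\ge1$ has $f_0-f_\tau\le L(g_0-g_\tau)+\theta f_0$. As $\alpha\le1$ and $f_\tau\le f_0$,
$$(\alpha-\theta)f_0-Lg_0\le\alpha f_\tau-Lg_\tau\le2^{-\tau}V_m(\alpha)\le\tfrac12V_m(\alpha).$$
The middle inequality uses $\Phi_S$, for a $\tau$-dimensional subspace $S$, as a candidate in the supremum. The last uses $V_m\ge0$.

By symmetry, the left side is the expectation of $(\alpha-\theta)h-L\hat D_{m+m_0}$ at the output of $\mathcal A$. This objective depends only on the multiset of domains. Letting $\mathcal A$ approach its supremum completes the proof. □

*Proof of Theorem 3.1.* Let $\ell=\lceil\log_2(2+2d/\varepsilon)\rceil$ and $s=r\lceil\log_2(8\ell)\rceil$. Then $\theta\le1/(2\ell)$ and $m_0\le2^M(16\ell)^{r^2}$. If $m>\ell m_0$, then $\ell$ applications of Lemma A.4 give
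$$V_m(\tfrac12)\le V_m(1-\ell\theta)\le2^{-\ell}V_{m-\ell m_0}(1)\le2^{-\ell}d\le\varepsilon/2.$$
Thus $\mathbb E\sup_\Phi[h-2L\hat D_m]\le\varepsilon$ whenever $m>2^M(16\ell)^{r^2+1}$. Since $r,M,L$ depend only on $\kappa$, any sufficiently large $K$ works. □

## B PROOFS OF THEOREM 3.2 AND COROLLARY 3.3

The supremum in (2) is nonnegative. Theorem 3.1 with $\varepsilon\delta$ in place of $\varepsilon$, together with Markov's inequality, shows that with probability at least $1-\delta$,
$$h(\Phi)\le K\hat D_m(\Phi)+\varepsilon\qquad\text{for all }\Phi.\tag{6}$$

*Proof of Theorem 3.2.* The encoder $c$ with its Bayes classifier is feasible, and its objective is at most $\eta-\lambda H(C)$. For any encoder, $I_e(Z;X|T)\ge D_e(\Phi)$. By Lemma A.1,
$$I_e(Z;X)=I_e(Z;C)+I_e(Z;X|C)\le H(C)-H_e(C|Z)+h(\Phi).$$
Near-optimality therefore implies
$$\hat D_m(\Phi)-\lambda h(\Phi)+\frac\lambda m\sum_iH_{e_i}(C|Z)\le\eta+\zeta.$$
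By (6), $\hat D_m(\Phi)\ge2\lambda(h(\Phi)-\varepsilon)$, which proves the first claim.

Let $\bar\Phi(\cdot|C)$ be the $\sigma$-conditional law of $Z$ given $C$. The risk of $w\circ\bar\Phi$ is the same in every domain. For $e\in\mathcal E_{\rm all}$,
$$\mathbb E_{\mathbb P^e}\mathrm{KL}\big(\Phi(\cdot|X)\,\|\,\bar\Phi(\cdot|C)\big)\le\Lambda h(\Phi)\le\Lambda\xi.$$
By Pinsker's and Jensen's inequalities, $R^e(w\circ\Phi)$ is within $\sqrt{\Lambda\xi/2}$ of that common risk. Applying this to the training domains and to a test domain proves the second claim. □

*Proof of Corollary 3.3.* Take $c$ constant and $\sigma=\mu$. Let $f_z$ be the density of the posterior given $Z=z$ with respect to $\mu$. Then $h=\mathbb E\,\mathrm{Ent}f_Z$ and $D_e=\mathbb E\,\mathcal D_e(f_Z)$, so Assumption 2 holds. Since $d\le\log(1/\mu_*)$, we may use (6) with $\varepsilon=\mu_*/(512K)$. Write $\hat{\mathcal D}=\frac1m\sum_i\mathcal D_{e_i}$.

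By homogeneity, assume that $f$ is nonconstant with $\max f=1$. Taylor's theorem gives, under any law, $\mathrm{Ent}\,g\ge\frac12\mathrm{Var}\,g$ if $0\le g\le1$, and $\mathrm{Ent}\,g\le\mathrm{Var}\,g$ if $g\ge\frac12$.

Suppose first that $\min f\le\frac12$. Then $\mathrm{Ent}f\ge\mu_*/16$. Consider the binary encoder with $\Pr(Z=1|x)=\pi f(x)$, where $\pi=1/(8K)$. It has $h\ge\pi\,\mathrm{Ent}f$ and
$$D_e=\pi\mathcal D_e(f)+\mathcal D_e(1-\pi f)\le\pi\mathcal D_e(f)+2\pi^2\,\mathrm{Ent}f.$$
Now (6) gives $\mathrm{Ent}f\le K\hat{\mathcal D}(f)+\frac14\mathrm{Ent}f+\mu_*/64$. Hence $\mathrm{Ent}f\le2K\hat{\mathcal D}(f)$.

If $\min f>\frac12$, choose $t$ so that $g=1-t(1-f)$ has minimum $\frac12$. The variance comparisons and the first case give
$$\mathrm{Ent}f\le2t^{-2}\,\mathrm{Ent}\,g\le4Kt^{-2}\hat{\mathcal D}(g)\le8K\hat{\mathcal D}(f).\qquad\square$$

## C PROOFS OF THEOREMS 3.4 AND 3.5

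For nonnegative weights $\omega=(\omega_1,\dots,\omega_j)$, let $D_\omega=\sum_i\omega_iD_{e_i}$ and
$$J(\omega)=\mathbb E\sup_{\mathcal F}[h-D_\omega],\qquad\bar J(\omega)=\mathbb E\sup_{\mathcal F}[\bar D-D_\omega].$$
Both functions are nonnegative, nonincreasing, symmetric and convex. Hence spreading the total weight uniformly over $m\ge j$ domains cannot increase them. We write $(\omega,1^n)$ for $\omega$ with $n$ ones appended.

**Lemma C.1.** *For every integer $n\ge0$, $\ \bar J(\omega,1^n)\le J(\omega)/(n+1)$.*

*Proof.* For $\Phi,\Psi\in\mathcal F$ and $e=e_{j+1}$, Lemma A.1 gives
$$\big[D_e(\Phi)-D_\omega(\Phi)\big]+\big[h(\Psi)-D_\omega(\Psi)-D_e(\Psi)\big]\le h(\Phi\vee\Psi)-D_\omega(\Phi\vee\Psi).$$
Choose $\Phi$, as a function of $e_1,\dots,e_j$ only, to approach the supremum in $\bar J(\omega)$. Choose $\Psi$ to approach the supremum in $J(\omega,1)$. Taking expectations yields $\bar J(\omega)\le J(\omega)-J(\omega,1)$. Apply this to $(\omega,1^i)$ for $0\le i\le n$, sum, and use monotonicity. □

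*Proof of Theorem 3.4(a).* Diversity on $\mathcal F$ gives $J(b\omega)\le b\bar J(\omega)$. By Lemma C.1,
$$J\big(b\cdot(\omega,1^{b^j-1})\big)\le b^{1-j}J(\omega).$$
Start from the empty vector, where $J=d_{\mathcal F}$, and apply this for $j=1,\dots,k$. The final vector has $J\le\varepsilon_k$ and at most $2b^k$ entries. Its total weight is $\sum_jb^{k-j+1}(b^j-1)\le kb^{k+1}$. Spreading the weight uniformly proves the claim. □

*Proof of Theorem 3.4(b).* We combine the gadgets of Section 4.2. The number $n$ is chosen below, and the field has more than $\binom nm$ elements. Set
$$q_j=b^{k-j},\qquad u=q_1^{n-1},\qquad L_1=1,\qquad L_{j+1}=q_jL_j.$$
Then $L_k=L_{k+1}=b^{k(k-1)/2}$.

The input has $k$ independent layers, and layer $j$ consists of $L_j$ independent *sheets*. For $j<k$ a sheet consists of $u/q_j^{n-1}$ independent $q_j$-gadgets. For $j=k$ it consists of $2u$ independent 1-gadgets. The gadget encoder $\Phi_S$, applied throughout a sheet, outputs $\gamma_ju$ symbols, where $\gamma_j=q_j$ for $j<k$ and $\gamma_k=2$.

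Assign distinct field elements $z_S$ to the $m$-sets $S$. In each layer, the encoder $\Psi_S$ applies $\Phi_S$ to the combination $\sum_{i=0}^{L_j-1}z_S^i\cdot\mathrm{sheet}_i$. Let $\mathcal F$ consist of all concatenations of the $\Psi_S$, including the empty one.

Consider a concatenation of $N\ge1$ distinct $\Psi_S$. Layer $j$ contains $\gamma_juL_{j+1}$ symbols, so
$$h\le u\sum_{j=1}^k\gamma_j\min(N,L_{j+1}).\tag{7}$$
Select $\min(N,L_k)$ of the $N$ sets. A random domain $e$ avoids all of them with probability at least $1-mL_k/n$. By the Vandermonde determinant, any $L_j$ or fewer of the combinations in layer $j$ are independent uniform sheets. Their hidden entries are independent of the twin, since the same positions are hidden in every sheet. For such $e$, (3) gives
$$D_e\ge u\sum_{j=1}^k\gamma_j\min(N,L_j).\tag{8}$$

We have $\gamma_j=b\gamma_{j+1}$ for $j\le k-2$, and $\gamma_{k-1}+\gamma_k=b+2\le b\gamma_k$. Thus the right side of (7) is at most $b$ times the sum of the terms $j\ge2$ in (8). The term $j=1$ is at least $u$, so
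$$\bar D\ge(1-mL_k/n)(h/b+u).$$
By (7), $h/u$ is bounded independently of $n$ and $N$. For large $n$ we therefore have $\bar D\ge h/b$ throughout $\mathcal F$.

Finally, let $S$ contain the training domains. Then $\hat D_m(\Psi_S)=(k+1)u$, while
$$h(\Psi_S)=u\sum_j\gamma_j\ge\max\big(b^{k-1}u,\ d_{\mathcal F}/L_k\big).$$
The expression in (b), evaluated at $\Psi_S$, is at least $h(\Psi_S)/2\ge\varepsilon_k/2$. □

*Proof of Theorem 3.5.* Apply Lemma C.1 to the class of all encoders and the empty vector, and spread the weight uniformly. With $a=\mathbb E\hat D_m(\hat\Phi)$, we obtain
$$\mathbb E\bar D(\hat\Phi)\le na+\frac d{n+1}\qquad\text{for }n=0,\dots,m.$$
Taking $n=\min(m,\lfloor\sqrt{d/a}\rfloor)$, or $n=m$ if $a=0$, proves the bound.

For the first term, take a $q$-gadget with $2m$ domains and let $S$ contain the training domains. By (3), $\hat D_m(\Phi_S)=d/q^2$ and
$$\bar D(\Phi_S)\ge\frac d{2q}=\tfrac12\sqrt{d\,\hat D_m(\Phi_S)},$$
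however large $m$ is.

For the second term, let $X$ consist of $2m$ uniform bits, and let each of $2m$ equally likely domains hide a different bit. The encoder that outputs the bits never hidden in training has $\hat D_m=0$ and $\bar D\ge d/(4m)$. □
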